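# Larger Subsamples Can Make the Stochastic Approximation Mean-Shift Less Accurate: Small-Bandwidth Error Rates Under Kesten's Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic approximation mean-shift (SAMS) clusters $n$ observations in $\mathbb R^p$ using fresh subsamples of size $m$ at each iteration. We show that, under the adaptive (Kesten) gains recommended for it, the expected proportion $R$ of observations that it clusters differently from mean-shift is not a decreasing function of $m$. We consider a Gaussian kernel with a single bandwidth $h\to0$, Bernoulli subsampling with $m\ge h^{-p-\varepsilon}$, a sample satisfying $nh^{p+6}\ge\log(1/h)$, and a sufficiently large polynomial number of iterations. Errors are counted in an upper level set of a smooth density whose critical points there are nondegenerate modes and saddles separating two modes. When $p\ge2$, $R$ has order $(mh^{p-2})^{-1/2}$ until $m=h^{-(p+2)}$, where it reaches $h^2$. It then rises to $h^{1+o(1)}$ while $m$ grows by a logarithmic factor, with an exponent that we compute exactly. It does not return to $O(h^2)$ until $m$ has order $h^{-(p+4)}$. This rise occurs neither in dimension one nor with deterministic power-law gains.

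**Keywords:** Clustering error rate; Kesten's procedure; Modal clustering; Subsampling

## 1. INTRODUCTION

Modal clustering groups the observations that the gradient flow of a density carries to the same mode. Mean-shift applies this principle to a kernel density estimate (Fukunaga and Hostetler 1975, Comaniciu and Meer 2002), at the price of a pass through the data for every step of every trajectory. The SAMS algorithm of Hyrien and Baran (2016) replaces this pass by small random subsamples. It damps the resulting noise with gain coefficients which, following Kesten (1958), are lowered whenever two consecutive steps form an obtuse angle.

The user of SAMS must choose the sampled fraction. Hyrien and Baran assess this choice by simulation, through the proportion of observations on which SAMS and mean-shift disagree, and suggest calibrating it on a training set. It is natural to expect that, once a fraction has been found adequate, any larger one will be adequate too. We ask whether this is true.

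Existing theory does not settle the question. For the full data set, Arias-Castro et al. (2016) and Arias-Castro and Qiao (2022) prove consistency of mean-shift and related hill-climbing methods. Chen et al. (2017) bound the displacement of the cluster boundaries by the error in the estimated gradient. None of these results involves subsampling.

For stochastic approximation, lock-in estimates bound the probability of leaving a basin of attraction under deterministic gains (Borkar 2002, Thoppe and Borkar 2019), and Dudukalov et al. (2025) study constant-gain trajectories near critical points on the line. The classical results on Kesten's procedure concern convergence to a single root (Kesten 1958, Delyon and Juditsky 1993). The clustering error, by contrast, is decided early in the run, by trajectories that start at a vanishing distance from a boundary and whose gains react to the noise.

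We determine the order of this error as the bandwidth tends to zero, under the assumptions listed in section 2.3. In dimension $p\ge2$ the answer to our question is negative: multiplying the subsample size by $O(\log n)$ can multiply the error by $n^{1/(p+6)-o(1)}$. The upper bounds come with lower bounds that match them up to constants on either side of the transition, and in the exponent within it. We know of no earlier rate for the clustering error of SAMS.

Section 2 describes the algorithm and states the results. Section 3 works out an example, and section 4 discusses consequences and limitations. Proofs are in the Appendix.

## 2. THE CLUSTERING ERROR OF SAMS

### 2.1 Preliminaries

Let $\mathbf Y=(y_1,\dots,y_n)$ be independent observations from a density $f$ on $\mathbb R^p$. With $\phi$ the standard normal density, the kernel estimate of $f$ is
$$\hat f(x)=\frac1{nh^p}\sum_{i=1}^n\phi\Big(\frac{y_i-x}{h}\Big).$$
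Mean-shift iterates the map $x\mapsto x+h^2\nabla\hat f(x)/\hat f(x)$.

Write $X_t(x)$ for the solution of $\dot X=\nabla f(X)$ started from $x$. The modal region of a mode is the set of $x$ for which $X_t(x)$ converges to it. We count errors in an upper level set $L=\{f\ge\lambda\}$, where $\lambda>0$ is fixed. Let $\Gamma$ be the set of points of $L$ that lie in no modal region; it forms the boundary between the clusters.

Throughout, $\ell=\log(1/h)$, a prime on a vector denotes transposition, and $u\asymp v$ means that $u/v$ is bounded away from zero and infinity.

### 2.2 The algorithm

A subsample includes each observation independently with probability $\rho$, so that its expected size is $m=\rho n$. Iteration $k$ draws two new independent subsamples, with inclusion indicators $z_{ik}$ and $\tilde z_{ik}$, and computes the Horvitz-Thompson estimates
$$G_k=\frac1{mh^p}\sum_{i=1}^n z_{ik}\,\phi\Big(\frac{y_i-x_{k-1}}h\Big)(y_i-x_{k-1}),\qquad B_k=\frac1{mh^p}\sum_{i=1}^n\tilde z_{ik}\,\phi\Big(\frac{y_i-x_{k-1}}h\Big)$$
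of $h^2\nabla\hat f(x_{k-1})$ and $\hat f(x_{k-1})$. Up to a common factor, these are the quantities $\bar A_k$ and $B_k$ of Hyrien and Baran. Starting from the observation $x_0$ to be clustered, SAMS sets
$$x_k=x_{k-1}+\gamma_k\,G_k/b_k. \tag{1}$$
Here $b_k$ is the value of $b_{k-1}+\beta_k(B_k-b_{k-1})$ truncated to a fixed interval $[\eta_0,\eta_1]\subset(0,\infty)$. The numbers $b_0$ and $\beta_k$ are arbitrary.

Kesten's gains are defined by $s_0=s_1=1$ and
$$\gamma_k=s_k^{-\alpha}\quad(k\ge0),\qquad s_k=s_{k-1}+\mathbf 1_{E_k},\quad E_k=\{G_k'G_{k-1}\le0\}\quad(k\ge2). \tag{2}$$
We call $E_k$ a *reversal*, and count an exact tie as one. Hyrien and Baran recommend $\alpha=0.51$.

Both algorithms are run for $K$ iterations, and each observation is labelled by the mode of $f$ in $L$ nearest to its final position. This convention plays the role of the merging step of SAMS. With labels $C_i^{SAMS}$ and $C_i^{MS}$, the expected clustering error rate is
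$$R(m)=\frac1n\sum_{i:\,y_i\in L}P\{C_i^{SAMS}\ne C_i^{MS}\mid\mathbf Y\}.$$

### 2.3 Order of the error rate

We let $h\to0$, with $n$ and $m$ depending on $h$, and make the following assumptions.

**(A.1)** $f$ and its derivatives up to order four are bounded and continuous, and $\lambda$ is not a critical value of $f$.

**(A.2)** Every critical point in $L$ is nondegenerate, and is either a mode or a *saddle*, meaning that its Hessian has exactly one positive eigenvalue (an antimode if $p=1$). There is at least one saddle, and the two ascent curves leaving each saddle end at two different modes.

**(A.3)** $nh^{p+6}\ge\ell$, and $h^{-p-\varepsilon_0}\le m\le n$ for a fixed $\varepsilon_0>0$.

**(A.4)** $\alpha\in(1/2,1)$, and $K=\lceil h^{-N}\rceil$ for a fixed $N>2/(1-\alpha)$.

Define
$$I(x)=(4\pi)^{p/2}\,\frac{\|\nabla f(x)\|^2}{f(x)},\qquad I_*=\max_{x\in\Gamma}I(x).$$
When $p\ge2$, the boundary $\Gamma$ contains noncritical points, so $I_*>0$. We then set $\kappa_*=2/I_*$.

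**Theorem 1.** *Assume (A.1)–(A.4) and use the gains (2). Then each of the following holds with probability tending to one.*

*(i) If $mh^{p+2}$ is bounded, then $R(m)\asymp(mh^{p-2})^{-1/2}$.*

*(ii) If $p\ge2$ and $mh^{p+2}/\ell\to\kappa\in(0,\kappa_*]$, then $R(m)=h^{2-\kappa/\kappa_*+o(1)}$.*

*(iii) If $p\ge2$, $\liminf mh^{p+2}/\ell>\kappa_*$ and $mh^{p+4}\to0$, then $R(m)\asymp(mh^p)^{-1/2}$.*

*(iv) If $mh^{p+4}$ is bounded away from zero, then $R(m)=O(h^2)$.*

In part (ii), the order of the error increases with $\kappa$. Parts (i) and (iii) give the total size of the increase.

**Corollary 1.** *In the setting of Theorem 1, let $p\ge2$, $m_1=h^{-(p+2)}$ and $m_2=2\kappa_*\ell\,m_1$. With probability tending to one,*
$$R(m_2)/R(m_1)\asymp \frac1{h\sqrt\ell}.$$

If $nh^{p+6}\asymp\ell$, then $h$ has the usual order for estimating a density gradient, up to a logarithm. In that case $m_2/m_1=O(\log n)$, whereas the ratio of the errors is $n^{1/(p+6)-o(1)}$. The two runs use the same data, bandwidth and number of iterations.

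The increase requires both adaptive gains and a boundary of positive dimension.

**Theorem 2.** *Assume (A.1)–(A.4). Suppose either that $p=1$ and the gains are given by (2), or that $p$ is arbitrary and $\gamma_k=\max(k,1)^{-\alpha}$. Then, with probability tending to one,*
$$R(m)=O\{(mh^{p-2})^{-1/2}+h^2\}.$$

The proofs show that mean-shift itself assigns a proportion $O(h^2)$ of the observations in $L$ to the wrong modal region of $f$. They also show that both theorems remain true when SAMS is compared with these regions instead of with mean-shift. Thus, for $p\ge2$, SAMS attains the accuracy $O(h^2)$ at $m=h^{-(p+2)}$ and at $m=h^{-(p+4)}$, but at no intermediate power of $h$.

### 2.4 Why the error rises

The following account is informal. A step with unit gain has drift of order $h^2$ and noise of order $\sigma=(mh^{p-2})^{-1/2}$. An observation is at risk if its distance to $\Gamma$ is smaller than the noise accumulated before the drift carries it away.

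If $\sigma\ge h^2$, reversals are frequent and the gains fall at once. Then $\sum\gamma_k^2$ is of order one, and the accumulated noise has order $\sigma$.

If $\sigma$ is much smaller than $h^2$, the drift *along* $\Gamma$ keeps consecutive steps aligned. Kesten's procedure therefore holds the gain at one for about $h^{-2}$ steps. But the motion *across* $\Gamma$, which decides the label, is still dominated by noise, and this noise accumulates to order $\sigma/h$.

In between, a reversal at $x$ has probability about $h^{\kappa I(x)}$, and the waiting time for a reversal gives the exponent in (ii). When $p=1$ there is no motion along $\Gamma$, so the mechanism is absent.

## 3. AN EXAMPLE

Let $p\ge2$ and $f(x)=\{\phi(x-\mu e_1)+\phi(x+\mu e_1)\}/2$, where $\mu>1$ and $e_1$ is the first coordinate vector. This density has two modes and one saddle, at the origin. Assumptions (A.1) and (A.2) hold for every $0<\lambda\le f(0)/e$, so $L$ may carry nearly all of the probability.

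The boundary lies in the hyperplane orthogonal to $e_1$, on which $\|\nabla f\|^2/f=f(0)\|x\|^2e^{-\|x\|^2/2}$. This is largest when $\|x\|^2=2$, which gives
$$\kappa_*=2^{-p/2}e^{1+\mu^2/2}.$$
In the plane, Theorem 1 yields the following orders.

| Subsample size $m$ | $h^{-3}$ | $h^{-4}$ | $\tfrac12\kappa_*\ell h^{-4}$ | $2\kappa_*\ell h^{-4}$ | $h^{-5}$ | $h^{-6}$ |
|---|---|---|---|---|---|---|
| Error rate $R(m)$ | $h^{3/2}$ | $h^2$ | $h^{3/2+o(1)}$ | $h/\sqrt\ell$ | $h^{3/2}$ | $O(h^2)$ |

Subsamples of size $h^{-5}$ thus give the same order of error as subsamples of size $h^{-3}$.

## 4. DISCUSSION

It is well known that the noise of a stochastic gradient method depends on the ratio of the gain to the batch size (e.g., Smith et al. 2018). Kesten's procedure makes the gain depend on the batch size, and Theorem 1 shows that this dependence is steep enough to outweigh the reduction in variance. A sampled fraction that passes a calibration test therefore does not certify larger ones. By Theorem 2, deterministic gains avoid the rise.

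The larger subsample does buy speed. Informally, a typical trajectory needs about $h^{-2}$ iterations to approach its mode in regime (iii), against $h^{-2/(1-\alpha)}$ in regime (i). Our results compare completed runs, and do not say that small subsamples are cheaper for a given accuracy when runs are stopped early.

The analysis is asymptotic and the dimension is fixed. It does not cover variable bandwidths, other sampling designs, or observations outside $L$. Nor does it cover level sets that violate (A.2), such as those containing a critical point with two ascent directions.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

Set
$$\sigma=(mh^{p-2})^{-1/2},\qquad \omega=\sigma/h=(mh^p)^{-1/2},\qquad \nu=h^2/\sigma=(mh^{p+2})^{1/2}.$$
By (A.3), $\omega$ times any power of $\ell$ tends to zero. The positive constants $c$ and $C$ may change from line to line, but do not depend on $h$, $m$, $n$ or the starting point. We always take $h$ sufficiently small.

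Two standard ideas are used: comparison with the gradient flow (Benaïm 1999), and a coordinate measuring the distance to a stable manifold (Pemantle 1990).

### The cluster boundary

Fix $0<\lambda_0<\lambda$ such that $[\lambda_0,\lambda]$ contains no critical value. The set $D=\{f\ge\lambda_0\}$ is compact, because $f$ is a uniformly continuous density. For a saddle $z\in L$, let $W_z$ be the set of points of $\{f>\lambda_0\}$ whose flow converges to $z$. Put $W=\bigcup_zW_z$ and $d(x)=\operatorname{dist}(x,W)$. Then $\Gamma=W\cap L$.

**Lemma 1.** *For every sufficiently small $r>0$, the tube $\mathcal T=\{f\ge\lambda-r,\ d\le r\}$ is a disjoint union of compact pieces, one for each saddle. There are a $C^2$ function $\psi$ on a neighbourhood of $\mathcal T$ and a continuous function $a$ such that, on $\mathcal T$,*
$$|\psi|\asymp d,\qquad\|\nabla\psi\|\asymp1,\qquad\nabla\psi'\nabla f=a\psi,\qquad a\ge a_0>0.$$
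*In each piece, $\{\psi>0\}$ and $\{\psi<0\}$ lie in the modal regions of two different modes.*

**Proof.** By the stable manifold theorem for gradient flows, $W_z$ is an embedded, contractible $C^3$ hypersurface (a point if $p=1$).

It is also closed in $\{f>\lambda_0\}$. Indeed, modal regions are open. If the flow from $x$ converges to another saddle, then the flow from a nearby point either converges to that saddle or leaves it close to one of its two ascent curves, and hence ends at a mode by (A.2).

Fix $\lambda_1\in(\lambda_0,\lambda)$. The sets $W_z\cap\{f\ge\lambda_1\}$ are compact, connected and disjoint, and each has a $C^3$ signed distance function $\delta$ in a neighbourhood. A thin one-sided collar of such a set is connected and misses $W$, so it lies in a single modal region. Each collar contains the beginning of an ascent curve from $z$, so the regions on the two sides differ.

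Since $W$ is invariant under the flow, $\nabla\delta'\nabla f$ vanishes on $W$. It therefore equals $a_1\delta$ with $a_1$ continuous, and $a_1(z)$ is the positive eigenvalue of the Hessian at $z$. For $\psi=\delta f^J$ we obtain
$$\nabla\psi'\nabla f=\big(a_1+J\|\nabla f\|^2/f\big)\psi.$$
The gradient of $f$ vanishes on $W$ only at the saddles. For $J$ large, the factor in parentheses is thus positive on $W\cap\{f\ge\lambda_1\}$. The remaining claims follow by continuity when $r$ is small. ∎

### The data

Write $u_i=(y_i-x)/h$, and define
$$S(x)=\frac1{nh^p}\sum_{i=1}^n\phi(u_i)^2u_iu_i',\qquad c_p=\tfrac12(4\pi)^{-p/2}.$$
Note that $\int\phi(u)^2uu'\,du=c_p\,Id_p$ and $I=\|\nabla f\|^2/(2c_pf)$.

**Lemma 2.** *The following hold with probability tending to one.*

*(a) Uniformly on $D$, $\hat f=f+o(1)$, $\nabla\hat f=\nabla f+O(h^2)$ and $S=c_pf\,Id_p+o(1)$.*

*(b) For all $u\ge h^2$, at most $Cun$ observations lie in $L\cap\{d\le u\}$.*

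*(c) Given a fixed ball in $L$ centred on $\Gamma$ and a deterministic sequence $u\to0$ with $u\ge h^2$, at least $cun$ observations in the ball satisfy $u\le d\le2u$.*

**Proof.** The three biases in (a) are $O(h^2)$ by Taylor's formula. The vector $\nabla\hat f(x)$ is an average of independent terms of size $O(h^{-p-1})$ and variance $O(h^{-p-2})$. By Bernstein's inequality and (A.3), it deviates from its mean by more than $Ah^2$ with probability at most $Ch^{cA^2}$. Take $A$ large and apply a union bound over a grid of mesh $h^{p+4}$. This suffices because $\nabla\hat f$ has Lipschitz constant $O(h^{-p-2})$. The same argument applies to $\hat f$ and $S$.

The counts in (b) and (c) are binomial, with means at most $Cun$ and at least $cun$, respectively. Since $nh^2\to\infty$, Chebyshev's inequality gives (c). Summing it over $u=2^jh^2$, $j\ge0$, gives (b). ∎

From now on we fix data with these properties, and probabilities refer to the subsamples only. A dyadic decomposition and (b) give
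$$\frac1n\sum_{y_i\in L,\ d(y_i)\ge u}d(y_i)^{-2}\le \frac Cu\qquad(u\ge h^2). \tag{3}$$

### Noise and reversals

Consider a trajectory with $x_0\in L$. Let $\mathcal F_{k-1}$ be generated by the subsamples used in $G_1,\dots,G_{k-1}$ and in $B_1,\dots,B_k$. Then $x_{k-1}$, $\gamma_{k-1}$ and $b_k$ are $\mathcal F_{k-1}$-measurable, and
$$G_k=h^2\nabla\hat f(x_{k-1})+\sigma\xi_k,\qquad \xi_k=\omega\sum_{i=1}^n(z_{ik}-\rho)\phi(u_i)u_i,$$
with $u_i$ evaluated at $x_{k-1}$. If one of $x_0,\dots,x_{k-1}$ lies outside $D$, we redefine $\xi_k=0$. Formulas involving the trajectory are used only up to its first exit from $D$.

Given $\mathcal F_{k-1}$, the summands of $\xi_k$ are independent, centred and $O(\omega)$, with total covariance $(1-\rho)S(x_{k-1})$. Expanding the exponential in each summand gives
$$E(e^{\theta'\xi_k}\mid\mathcal F_{k-1})\le\exp\big\{\tfrac12(1+C\omega\|\theta\|)\,\theta'S(x_{k-1})\theta\big\}\qquad(\|\theta\|\le1/\omega). \tag{4}$$
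In particular, the conditional fourth moments of $\xi_k$ are bounded.

We also need a lower tail bound, obtained by the change of measure of Cramér (1938). Let $V$ have variance one and be a sum of independent centred variables bounded by a small $\epsilon$. Then
$$P(V>v)\ge c\,e^{-v^2/2-6v}\qquad(0\le v\le\epsilon^{-1/3}). \tag{5}$$
To see this, note that the cumulant generating function $\Lambda$ of $V$ satisfies $|\Lambda'''|\le2\epsilon\Lambda''$. At $\theta=v+3$ we therefore have $\Lambda''=1+O(\epsilon\theta)$, $\Lambda'=\theta+O(\epsilon\theta^2)$ and $\Lambda=\theta^2/2+O(1)$. By Chebyshev's inequality, the law tilted by $e^{\theta V}$ gives probability at least $1/2$ to $(v,v+6)$. Hence $P(V>v)\ge\frac12\exp\{\Lambda(\theta)-\theta(v+6)\}$, which proves (5).

**Lemma 3.** *Suppose $\rho\to0$, and let $k\ge2$.*

*(a) Let $x_0,\dots,x_{k-1}\in D$. If $\nu\|\nabla\hat f(x_{k-1})\|\le A$, then $P(E_k\mid\mathcal F_{k-1})\ge c(A)>0$. If $\nu^2/\ell\to\kappa\in(0,\infty)$, then $P(E_k\mid\mathcal F_{k-1})\ge h^{\kappa I(x_{k-1})+o(1)}$, uniformly.*

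*(b) Let $x_*$ be an interior point of $L$, and let $0<\chi<\kappa I(x_*)$. There is a ball $\mathcal B\subset L$ centred at $x_*$ such that, if $\nu^2\ge\kappa\ell$, then $P(E_k,\ x_0,\dots,x_{k-1}\in\mathcal B)=o(h^\chi)$, uniformly in $k$ and $x_0$.*

**Proof.** (a) If $G_{k-1}=0$, a reversal is certain. Otherwise, let $e=G_{k-1}/\|G_{k-1}\|$. A reversal occurs whenever $-e'\xi_k>\nu\|\nabla\hat f(x_{k-1})\|$. The variable $e'\xi_k$ has conditional variance $c_pf(x_{k-1})+o(1)$, so both claims follow from (5) with $\epsilon=C\omega$.

(b) Put $g=\nu\nabla f(x_*)$, $U=G_{k-1}/\sigma$ and $V=G_k/\sigma$. On $E_k$,
$$\|U-g\|^2+\|V-g\|^2=\|U+V-g\|^2+\|g\|^2-2U'V\ge\|g\|^2.$$
Given a small $\epsilon>0$, choose $\mathcal B$ so that $\|\nu\nabla\hat f-g\|\le\epsilon\|g\|$ and $S\le(1+\epsilon)c_pf(x_*)Id_p$ on $\mathcal B$. Let $\tilde\xi_j=\xi_j\mathbf 1\{x_0,\dots,x_{j-1}\in\mathcal B\}$ and $\Xi=(\tilde\xi_{k-1},\tilde\xi_k)\in\mathbb R^{2p}$. The event in question implies
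$$\|\Xi\|\ge(1-2\epsilon)\sqrt{\kappa\ell}\,\|\nabla f(x_*)\|.$$
Applying (4) twice shows that $Ee^{\theta'\Xi}\le\exp\{(1+2\epsilon)c_pf(x_*)\|\theta\|^2/2\}$ when $\|\theta\|=O(\sqrt\ell)$. Choose finitely many unit vectors $e$ such that $\max_ee'w\ge(1-\epsilon)\|w\|$ for all $w\in\mathbb R^{2p}$, and apply Chernoff's bound in each direction. The probability is at most $Ch^{(1-C\epsilon)\kappa I(x_*)}$, which is $o(h^\chi)$ for $\epsilon$ small. ∎

### Comparison with the gradient flow

The gain $\gamma_k$ depends on $\xi_k$, so we work with $\gamma_{k-1}$ and keep track of $w_k=\gamma_{k-1}-\gamma_k$. Both choices of gains satisfy
$$w_1=0,\qquad0\le w_k\le\gamma_{k-1}^2,\qquad\sum_kw_k\le1,\qquad\gamma_k\ge k^{-\alpha}.$$
Let $\tau_k=h^2\gamma_{k-1}/b_k$ and $t_k=\tau_1+\dots+\tau_k$. By (A.4), $t_K\ge ch^2K^{1-\alpha}$ exceeds a positive power of $1/h$. By Lemma 2(a), recursion (1) reads
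$$x_k-x_{k-1}=\tau_k\nabla f(x_{k-1})+\frac{\sigma\gamma_{k-1}}{b_k}\xi_k+O\big\{h^2\tau_k+w_k(h^2+\sigma\|\xi_k\|)\big\}. \tag{6}$$

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-h^5$ on which the following hold, for indices up to $K$.*

*(a) $\|\xi_k\|\le C\ell$ and $f(x_k)\ge\lambda-o(1)$.*

*(b) For each fixed $T$, $\|x_l-X_{t_l-t_k}(x_k)\|\le C_T(\omega\ell+h^2)$ whenever $0\le t_l-t_k\le T$.*

*(c) If $d(x_k)\ge r/2$ for some $k$ with $t_k\le\ell^2$, then the label of the trajectory is the mode whose region contains $x_k$.*

**Proof.** For a coordinate vector $e$, put $\theta_j=\pm h\gamma_{j-1}e/b_j$. By (4), the process $\exp\sum_{j=k+1}^l(\theta_j'\xi_j-C\|\theta_j\|^2)$, $l\ge k$, is a supermartingale. Also $\sum_{j=k+1}^l\|\theta_j\|^2\le(t_l-t_k)/\eta_0$. Since $K$ is polynomial in $1/h$, Markov's inequality and a union bound give
$$\Big\|\sum_{j=k+1}^l\frac{\sigma\gamma_{j-1}}{b_j}\xi_j\Big\|\le C\omega(\ell+t_l-t_k)\qquad\text{for all }k<l\le K,$$
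outside an event of probability $h^5/2$. Likewise, (4) with $\theta=\pm e$ gives $\max_{k\le K}\|\xi_k\|\le C\ell$ outside an event of probability $h^5/2$. Let $\mathcal G$ be the event that both bounds hold.

On $\mathcal G$, (6) and Gronwall's inequality prove (b) up to and including the first exit from $D$. Suppose $x_k\in L$. During the next two units of time the trajectory stays within $o(1)$ of $L$, and so does not leave $D$. Moreover $\min_{x\in L}f(X_1(x))>\lambda$, so $x_l\in L$ when $1\le t_l-t_k\le2$. Induction proves (a) and (b).

The flow converges to the modes uniformly on the compact set $\{f\ge\lambda-r,\ d\ge r/2\}$. Fix $T$ large and divide $[t_k,t_K]$ into blocks of length between $T$ and $3T$. By (b) and induction, every block ends in a prescribed small neighbourhood of the mode whose region contains $x_k$. This proves (c). ∎

### A martingale that determines the label

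Suppose now that $x_0\in L$ and $d(x_0)\le r/2$. Let $\zeta$ be the first $k$ such that $x_k\notin\mathcal T$ or $t_k\ge\ell^2$, so that $1\le\zeta\le K$. For $k\le\zeta$, put $\Pi_k=\prod_{j\le k}\{1+\tau_ja(x_{j-1})\}$, which is $\mathcal F_{k-1}$-measurable. Define
$$M_j=\sigma\sum_{k\le\min(j,\zeta)}\frac{\gamma_{k-1}\nabla\psi(x_{k-1})'\xi_k}{b_k\Pi_k},\qquad Q=\sum_{k\le\zeta}\frac{\gamma_{k-1}^2}{\Pi_k},\qquad Z=\sigma\sum_{k\le\zeta}\frac{w_k\|\xi_k\|}{\Pi_k}+\sigma^2\ell^2Q.$$
The sequence $M_j$ is a martingale, and we write $M=M_K$.

**Lemma 5.** *(a) $Q\le Ch^{-2}$, and $Z\le C(\sigma\ell+\omega^2\ell^2)$ on $\mathcal G$.*

*(b) $E(M^2+Z^2)\le C\sigma^2EQ$, and $E\{(M-M_1)^2+Z^2\mid\mathcal F_1\}\le C\sigma^2E(Q\mid\mathcal F_1)$.*

*(c) There is a constant $C_1$ such that, on $\mathcal G\cap\{|\psi(x_0)+M|>C_1(h^2+Z)\}$, the label is the mode on the side of the boundary given by the sign of $\psi(x_0)+M$.*

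**Proof.** We have $\tau_ka(x_{k-1})/\Pi_k=1/\Pi_{k-1}-1/\Pi_k$. Therefore
$$\sum_{k\le\zeta}\tau_k/\Pi_k\le1/a_0. \tag{7}$$
Since $\gamma_{k-1}\le\eta_1\tau_k/h^2$ and $\sum w_k\le1$, part (a) follows.

In (b), the bounds for $M$ follow from the orthogonality of martingale increments. For $Z$, the Cauchy-Schwarz inequality gives
$$\Big(\sum_{k\le\zeta}\frac{w_k\|\xi_k\|}{\Pi_k}\Big)^2\le\sum_{k\le\zeta}\frac{w_k\|\xi_k\|^2}{\Pi_k^2}\le\sum_{2\le k\le\zeta}\frac{\gamma_{k-1}^2}{\Pi_k}\|\xi_k\|^2.$$
The weights in the last sum are $\mathcal F_{k-1}$-measurable. In addition, $(\sigma^2\ell^2Q)^2\le C\omega^2\ell^4\sigma^2Q\le\sigma^2Q$. Taking expectations proves (b).

On $\mathcal G$ we have $\|x_k-x_{k-1}\|^2\le C(h^2\tau_k+\sigma^2\ell^2\gamma_{k-1}^2)=o(1)$. For $k\le\zeta$, Taylor's formula, (6) and Lemma 1 give
$$\psi(x_k)=\{1+\tau_ka(x_{k-1})\}\psi(x_{k-1})+\frac{\sigma\gamma_{k-1}}{b_k}\nabla\psi(x_{k-1})'\xi_k+O\big\{h^2(\tau_k+w_k)+\sigma w_k\|\xi_k\|+\sigma^2\ell^2\gamma_{k-1}^2\big\}.$$
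Divide by $\Pi_k$, sum over $k$ and use (7). For a suitable $C_1$,
$$|\psi(x_\zeta)/\Pi_\zeta-\psi(x_0)-M|\le(C_1-1)(h^2+Z).$$
On the event in (c), $\psi(x_\zeta)$ therefore has the sign of $\psi(x_0)+M$, and $|\psi(x_\zeta)|\ge h^2\Pi_\zeta\ge h^2e^{a_0t_\zeta/2}$. As $\psi$ is bounded, $t_\zeta=O(\ell)<\ell^2$, so the trajectory has left $\mathcal T$. By Lemma 4(a), this means that $d(x_\zeta)>r$.

Since all steps are $o(1)$, the point $x_{\zeta-1}$ lies in the same piece of $\mathcal T$ as $x_0$. It also satisfies $d(x_{\zeta-1})\ge r/2$, and $\psi(x_{\zeta-1})$ has the sign of $\psi(x_\zeta)$. Lemmas 1 and 4(c) complete the proof. ∎

The pathwise arguments in Lemmas 4 and 5 also apply to mean-shift. There $\xi_k=0$, $\gamma_k=1$ and $b_k=\hat f(x_{k-1})\asymp1$, and the terms $M$ and $Z$ are absent. Hence, for some $C_2\ge1$, mean-shift gives every $x_0\in L$ with $d(x_0)\ge C_2h^2$ its *true label*, namely the mode whose region contains it.

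Let $\pi(x_0)$ be the probability that SAMS does not return the true label. If $d(x_0)>r/2$, then $\pi(x_0)\le h^5$ by Lemma 4. After increasing $C_2$ if necessary, Lemma 5 and Chebyshev's inequality give
$$\pi(x_0)\le C\sigma^2EQ/d(x_0)^2+h^5\qquad(C_2h^2\le d(x_0)\le r/2). \tag{8}$$
Consider the observations for which $EQ\le\bar Q$, and split them at distance $u=\sigma\bar Q^{1/2}+C_2h^2$ from $W$. By Lemma 2(b), (3) and (8), their total contribution to $R(m)$ is at most
$$C(\sigma\bar Q^{1/2}+h^2). \tag{9}$$

Finally, under (2) each value of the counter is left at most once, so $\sum_k\gamma_{k-1}^2\mathbf 1_{E_k}\le\sum_{s\ge1}s^{-2\alpha}<\infty$. If $P(E_k\mid\mathcal F_{k-1})\ge q$ on events $H_k\in\mathcal F_{k-1}$, it follows that
$$E\Big(\sum_{k\ge2}\gamma_{k-1}^2\mathbf 1_{H_k}\ \Big|\ \mathcal F_1\Big)\le C/q. \tag{10}$$

### Proof of Theorem 1

In cases (i)–(iii) we have $m\le h^{-(p+4)}$, so $\rho\to0$ by (A.3), and Lemma 3 applies.

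*Upper bounds.* Taking $\bar Q=Ch^{-2}$ in (9) gives $R(m)\le C(\omega+h^2)$. Since $h^2/\omega=(mh^{p+4})^{1/2}$, this proves (iv) and the upper bound in (iii).

In case (i), $\nu$ is bounded. Lemma 3(a) and (10), with $H_k=\{k\le\zeta\}$, give $E(Q\mid\mathcal F_1)\le C$. Since $h^2=\nu\sigma$, (9) yields $R(m)\le C\sigma$.

In case (ii), fix $\epsilon>0$ and choose $r$ so small that $\kappa I\le\kappa I_*+\epsilon/2$ on $\mathcal T$. The same argument gives
$$EQ\le Ch^{-\kappa I_*-\epsilon}. \tag{11}$$
Here $\sigma=h^{2+o(1)}$ and $\kappa I_*/2=\kappa/\kappa_*$, so (9) yields $R(m)\le h^{2-\kappa/\kappa_*-\epsilon}$.

*Lower bound in (i).* Choose a constant $C_3$ such that $u=C_3\sigma\ge C_2h^2$. By Lemma 2(c), applied to a ball centred at a saddle, at least $c\sigma n$ observations in $L$ satisfy $u\le d\le2u$. Let $x_0$ be one of them. Mean-shift gives it its true label, and $|\psi(x_0)|\le C\sigma$.

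By Lemma 5(b), there is a constant $A$ such that
$$P\big\{|\psi(x_0)|+|M-M_1|+C_1(h^2+Z)<A\sigma\ \big|\ \mathcal F_1\big\}\ge1/2.$$
By (5), with probability at least $c$, the variable $M_1$ exceeds $A\sigma$ in absolute value and has the sign opposite to that of $\psi(x_0)$. When these two events and $\mathcal G$ all occur, Lemma 5(c) shows that SAMS returns the other mode. Thus $\pi(x_0)\ge c/2-h^5$, and $R(m)\ge c\sigma$.

*Lower bounds in (ii) and (iii).* In case (ii), let $\chi=\kappa I_*-\epsilon\in(0,2)$, with $\epsilon$ small. In case (iii), let $\chi=2$.

Moving a maximizer of $I$ on $\Gamma$ slightly along the flow gives a point $x_*\in\Gamma$, interior to $L$, with $I(x_*)$ arbitrarily close to $I_*$. In both cases we can therefore choose $x_*$ and $\tilde\kappa$ such that $\nu^2\ge\tilde\kappa\ell$ and $\chi<\tilde\kappa I(x_*)$. Take the ball $\mathcal B$ of Lemma 3(b), with radius at most $r/2$. Let $x_0$ lie in the concentric ball of half the radius, and set $j=\lfloor c_0h^{-\chi}\rfloor$.

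We have $t_j\le c_0/\eta_0$. If $c_0$ is small enough, Lemma 4(b) shows that $x_0,\dots,x_j\in\mathcal B$ on $\mathcal G$. By Lemma 3(b), the probability of a reversal during these steps is at most $j\,o(h^\chi)+h^5=o(1)$. Hence, with probability tending to one, $\zeta>j$ and $\gamma_0=\dots=\gamma_j=1$.

Moreover, $\Pi_k\le C$ for $k\le\min(j,\zeta)$, and the conditional covariance of $\xi_k$ is bounded below. Summing conditional variances, and using Burkholder's inequality for the fourth moment, we obtain
$$EM_j^2\ge c\sigma^2j,\qquad EM_j^4\le C\sigma^4j^2.$$
The martingale property and Hölder's inequality now give, for some $c_1>0$,
$$E|M|\ge E|M_j|\ge (EM_j^2)^{3/2}(EM_j^4)^{-1/2}\ge4c_1\sigma\sqrt j.$$
Since $EM=0$, the positive and negative parts of $M$ both have mean at least $2c_1\sigma\sqrt j$. By the Cauchy-Schwarz inequality and Lemma 5(b), for either sign,
$$P\big(\pm M\ge c_1\sigma\sqrt j\big)\ge c_1^2\sigma^2j/EM^2\ge cj/EQ. \tag{12}$$

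By Lemma 5(a), $h^2+Z=o(\sigma\sqrt j)$ on $\mathcal G$. Indeed, in case (ii) we have $h^2+Z\le h^{2+o(1)}$, while $\sigma\sqrt j=h^{2-\chi/2+o(1)}$. In case (iii) we have $\sigma\sqrt j\asymp\omega$, and each of $h^2$, $\sigma\ell$ and $\omega^2\ell^2$ is $o(\omega)$.

Take $u=c_2\sigma\sqrt j$, with $c_2$ so small that $|\psi|\le c_1\sigma\sqrt j/2$ wherever $d\le2u$. By Lemma 2(c), at least $cun$ observations in the smaller ball satisfy $u\le d\le2u$. Mean-shift gives each of them its true label. By (12) and Lemma 5(c), SAMS returns the other mode with probability at least $cj/EQ-h^5$.

In case (iii), $j/EQ\ge c$, and so $R(m)\ge c\omega$. In case (ii), (11) gives $j/EQ\ge ch^{2\epsilon}$, and so $R(m)\ge h^{2-\kappa/\kappa_*+3\epsilon}$. As $\epsilon$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 2

With deterministic gains, $Q\le1+\sum_kk^{-2\alpha}$, and (9) gives the result.

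Now let $p=1$ and use the gains (2). The upper bounds in parts (i) and (iv) of Theorem 1 cover $\nu\le1$ and $\nu\ge1/h$. We may therefore assume $1\le\nu\le1/h$, in which case $\rho\to0$.

Consider first the observations with $d>1/\nu$. By (3), (8) and the bound $Q\le Ch^{-2}$, their contribution is $O(\omega^2\nu+h^2)=O(\sigma+h^2)$.

Next let $|x_0-z|\le\min(1/\nu,r/2)$ for an antimode $z$. We have $\nu(\omega\ell+h^2)\le h\ell+h$. By Lemma 4(b), on $\mathcal G$ we thus have $|x_{k-1}-z|\le C_4/\nu$ as long as $t_{k-1}<1$. Put
$$H_k=\{k\le\zeta,\ t_{k-1}<1,\ |x_{k-1}-z|\le C_4/\nu\},\qquad Q_1=\sum_k\gamma_{k-1}^2\mathbf 1_{H_k}.$$
On $H_k$ we have $\nu|\nabla\hat f(x_{k-1})|\le C$. Lemma 3(a) and (10) therefore give $EQ_1\le C$.

Let $k_1$ be the first index with $t_{k_1}\ge1$. On $\mathcal G$, the terms of $Q$ with $k\le k_1$ sum to at most $Q_1$. If $\zeta>k_1$, then, because the gains are nonincreasing,
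$$\eta_0h^{-2}\gamma_{k_1}\le\gamma_{k_1}\sum_{k\le k_1}\gamma_{k-1}\le Q_1.$$
By (7), the remaining terms of $Q$ sum to at most $Ch^{-2}\gamma_{k_1}\le CQ_1$. Hence $EQ\le C\,EQ_1+Ch^{-2}P(\mathcal G^c)\le C$. By (9), these observations also contribute $O(\sigma+h^2)$. ∎
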